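\documentclass[smallextended]{svjour3}
\usepackage{amsmath,amssymb,bm,enumerate}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\K}{\boldsymbol{\mathsf K}}
\newcommand{\FF}{\mathrm{ff}}
\newcommand{\PM}{\mathrm{pm}}
\newcommand{\BJ}{\mathrm{BJ}}
\newcommand{\BJS}{\mathrm{BJS}}
\newcommand{\wall}{\mathrm{wall}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Err}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\vec\varphi}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Realisable interface conditions for coupled Stokes--Darcy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Reciprocity analysis and construction of porous beds in two dimensions}
\institute{}
\maketitle

\begin{abstract}
The Beavers--Joseph condition makes the Stokes--Darcy problem non-symmetric, whereas Saffman's simplification keeps it symmetric. We ask whether the loss of symmetry buys accuracy. The setting is steady two-dimensional flow in a periodic channel above a flat, half-infinite bed, driven by smooth forces in the channel. The error of a model is its worst-case distance, in a weak norm, from the pore-scale velocity in the channel. For every pore geometry, and for slip length and permeability at most one in channel units, the error of the Beavers--Joseph model is at least of the order of the smallest principal permeability. Up to a factor depending only on the anisotropy, it is never below the error of Saffman's model or of an impermeable slip wall. We then study a five-parameter family of interface conditions containing both classical sets. A member is correct at the order $\eps^2$ of the Darcy velocity, for some beds of pore size $\eps$, if and only if it is symmetric. The main step is a construction: on top of any periodic array, three additional grains per enlarged period produce any positive slip length, any interfacial permeability and any pressure jump coefficient. In particular, there are beds on which Saffman's model has error $O(\eps^3)$ while the Beavers--Joseph model has error at least $c\eps^2$.
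\end{abstract}

\section{Introduction}
Flow over a porous bed occurs in filters, fuel cells and rivers. At low Reynolds numbers it is usually computed from the Stokes equations above the bed and Darcy's law inside it. The two are joined by mass conservation, the balance of normal forces and a slip condition. Beavers and Joseph~\cite{BJ} take the shear stress proportional to the difference between the tangential free-flow and Darcy velocities. Saffman~\cite{Saffman} observed that the Darcy velocity is of higher order and dropped it.

Strohbeck and Rybak~\cite{SR} discretise both variants with the MAC scheme and develop preconditioners for them. The two matrices differ in one block. The tangential Darcy velocity enters the momentum rows and has no counterpart in the mass balance, so only Saffman's matrix is symmetric. This has a price. The clustering results in~\cite{SR} for the block diagonal and triangular preconditioners assume that the extra entries are small, the steady theory in~\cite{Cao} needs a small slip coefficient, and the robust solvers in~\cite{Boon} are built for Saffman's condition. The price is accepted because the original condition is regarded as the more complete model. The pore-scale Stokes problem, however, is symmetric by Lorentz's reciprocal theorem~\cite{MS}. Is there any bed for which the non-symmetric model has the higher order of accuracy? Which interface conditions can a bed produce at all?

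Earlier work starts from a geometry and derives conditions. For periodic beds, J\"ager and Mikeli\'c~\cite{JM96,JM00} justified Saffman's law, and Marciniak-Czochra and Mikeli\'c~\cite{MM} justified a pressure jump. Curved interfaces are treated in~\cite{curved}. Eggenweiler and Rybak showed numerically that the Beavers--Joseph condition is unsuitable for filtration through certain arrays~\cite{ER20}, and derived conditions with an interfacial permeability~\cite{ER21}, see also~\cite{SER}. Formal higher-order expansions add a transpiration term to the mass balance~\cite{Lacis,Sudhakar,NB}. To our knowledge, no previous result excludes all pore geometries or determines the range of the interface coefficients.

In this work, we answer both questions for a two-dimensional periodic channel above a half-infinite bed, with the worst-case error defined in~\eqref{eq:error}. For slip length and permeability at most one, no bed makes the Beavers--Joseph model more accurate than Saffman's by more than a factor depending only on the anisotropy (Theorem~\ref{theo:BJ}). A periodic bed determines a slip length $N>0$, an interfacial permeability $M$ and a pressure jump coefficient $\gamma$. We prove that these obey no further restriction, whatever the interior of the bed (Theorem~\ref{theo:realise}). For instance, $M$ can be zero or negative. Thus, within the family~\eqref{eq:slip}--\eqref{eq:mass}, symmetry is necessary and sufficient for a model to be correct at the order of the Darcy velocity on some bed (Theorem~\ref{theo:class}). The second question is an interface analogue of the realisability problem for elasticity tensors~\cite{MC}.

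We also need an error estimate for periodic beds (Theorem~\ref{theo:periodic}), which we prove for completeness. The terms in the corresponding interface conditions are known from~\cite{MM,Lacis,Sudhakar,NB}, and the proof uses the boundary layer of~\cite{JM96}.

Section~\ref{sec:model} introduces the models. Section~\ref{sec:recip} contains the lower bounds, section~\ref{sec:periodic} the analysis of periodic beds, and section~\ref{sec:realise} the construction. We return to the MAC matrices in section~\ref{sec:discrete} and conclude in section~\ref{sec:concl}.

\section{Model formulation}
\label{sec:model}
Let $\T=\R/\mathbb Z$, $\Omega_\FF=\T\times(0,1)$, $\Omega_\PM=\T\times(-\infty,0)$ and $\Sigma=\T\times\{0\}$. The viscosity is scaled to one, and $y=1$ is a no-slip wall. The flow is driven by a force $\vec f$ in $\Omega_\FF$, which may be complex valued. We write $\|\cdot\|$ for $L^2$ norms and $\curl\psi=(\partial_y\psi,-\partial_x\psi)$.

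We use standard local regularity for the Stokes equations. We also use Ne\v cas' inequality: a force-free Stokes flow $(\vec w,q)$ on a bounded Lipschitz domain satisfies $\|q-\text{mean}(q)\|\le C\|\nabla\vec w\|$. For both, see~\cite{Galdi}.

\subsection{Pore-scale model}
A \emph{bed} is any closed set $S\subset\T\times(-\infty,0]$, the solid phase. A field on $\T\times(-\infty,1)$ is \emph{admissible} if it is divergence free, has gradient in $L^2$, and vanishes on $y=1$ and quasi-everywhere on $S$. The pore-scale velocity is the admissible field $\vec v^S_{\vec f}$ with
\[
\int\nabla\vec v^S_{\vec f}:\nabla\vphi=\int_{\Omega_\FF}\vec f\cdot\vphi\qquad\text{for all admissible }\vphi .
\]
Its \emph{response} is Hermitian:
\begin{equation}
\label{eq:lorentz}
R_S(\vec f,\vec g):=\int_{\Omega_\FF}\vec v^S_{\vec f}\cdot\overline{\vec g}
=\int\nabla\vec v^S_{\vec f}:\nabla\overline{\vec v^S_{\vec g}}=\overline{R_S(\vec g,\vec f)} .
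\end{equation}

\subsection{Macroscale models}
The free-flow velocity $\vec v=(u,v)$ satisfies
\[
\nabla\cdot\vec v=0,\qquad-\nabla\cdot\mathsf T=\vec f,\qquad \mathsf T=\nabla\vec v+(\nabla\vec v)^\top-p_\FF\mathsf I\qquad\text{in }\Omega_\FF .
\]
In $\Omega_\PM$, the pressure $p_\PM$ is bounded and $(u_\PM,v_\PM)=-\K\nabla p_\PM$ is divergence free. The permeability $\K$ is constant, symmetric and positive definite, with eigenvalues $k_{\min}\le k_{\max}$. We put $k_*=\sqrt{\det\K}$.

With the tractions $\tau=\mathsf T_{12}$ and $P=-\mathsf T_{22}$, we consider on $\Sigma$ the conditions
\begin{align}
u+\gamma_1v&=b\,\tau-m_1\,\partial_xp_\PM,\label{eq:slip}\\
p_\PM&=P+\gamma_2\,\tau,\label{eq:normal}\\
v_\PM&=v+(m_2/b)\,\partial_x(u+\gamma_1v).\label{eq:mass}
\end{align}
Here $b>0$ is the slip length and $m_1,m_2,\gamma_1,\gamma_2$ are real. The last term in~\eqref{eq:mass} is the divergence of a flux carried along the surface of the bed. We distinguish four models.
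\begin{enumerate}[(i)]
\item The \emph{Beavers--Joseph--Saffman model} (BJS) has $m_i=\gamma_i=0$. In terms of the slip coefficient $\alpha$, we have $b=\sqrt{k_{xx}}/\alpha$.
\item The \emph{Beavers--Joseph model} (BJ) has $m_2=\gamma_2=0$ and $u-u_\PM=b\tau$. Eliminating $\partial_yp_\PM$ by $v=v_\PM$ gives~\eqref{eq:slip} with
\[
m_1=\det\K/k_{yy}\ge k_{\min},\qquad\gamma_1=-k_{xy}/k_{yy}.
\]
\item A model is \emph{symmetric} if $m_1=m_2$ and $\gamma_1=\gamma_2$.
\item The \emph{wall model} ignores the porous medium and imposes $u=b\tau$, $v=0$.
\end{enumerate}
The response of a model is $R(\vec f,\vec g)=\int_{\Omega_\FF}\vec v\cdot\overline{\vec g}$, and its \emph{error} on the bed $S$ is
\begin{equation}
\label{eq:error}
\Err=\sup\big\{|R(\vec f,\vec g)-R_S(\vec f,\vec g)|:\ \|\vec f\|_{H^4(\Omega_\FF)}\le1,\ \|\vec g\|_{H^4(\Omega_\FF)}\le1\big\}.
\end{equation}
The models are solved by Fourier series in $x$. We set $\Err=\infty$ if this does not define a unique response. The weak norm filters out pore-scale oscillations, which no macroscale model is meant to capture. Lower bounds on $\Err$ carry over to stronger norms of the velocity. Upper bounds imply pointwise bounds in the interior of the channel, where the difference of the velocities is biharmonic.

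\section{Reciprocity analysis}
\label{sec:recip}
Let $\vec v^0$ be the channel flow with no slip on $\Sigma$, and let $R_0$ be its response. For $\xi\in2\pi\mathbb Z$, let $t_{\vec f}(\xi)\in\mathbb C^2$ be the Fourier coefficients of its tractions $(\tau,P)$, where $P$ has mean zero. Regularity and the trace theorem give
\begin{equation}
\label{eq:trace}
\sum_\xi(1+|\xi|)^9|t_{\vec f}(\xi)|^2\le C\|\vec f\|_{H^4}^2 .
\end{equation}
For $\xi\ne0$, define
\begin{align*}
\Lambda&=\frac{2\xi}{\sinh^2\xi-\xi^2}
\begin{pmatrix}\sinh\xi\cosh\xi-\xi&-i\xi^2\\ i\xi^2&\sinh\xi\cosh\xi+\xi\end{pmatrix},\\
Z&=\begin{pmatrix}1&\gamma_1\\0&1\end{pmatrix}
\begin{pmatrix}b&-im_1\xi\\ im_2\xi&k_*|\xi|+m_1m_2\xi^2/b\end{pmatrix}
\begin{pmatrix}1&0\\ \gamma_2&1\end{pmatrix}.
\end{align*}
For the wall model, $Z=\operatorname{diag}(b,0)$. The matrix $\Lambda$ is Hermitian and positive definite, $|\Lambda|\le C|\xi|$ for $|\xi|\ge2\pi$, and
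\begin{equation}
\label{eq:defect}
Z_{12}-\overline{Z_{21}}=(\gamma_1-\gamma_2)Z_{22}-i\xi(m_1-m_2),\qquad Z_{22}\in\R .
\end{equation}
We start with a lemma on which all lower bounds rest.

\begin{lemma}
\label{lem:fourier}
\begin{enumerate}[(i)]
\item If $I+\Lambda Z$ is invertible for all $\xi\ne0$, then
\[
R(\vec f,\vec g)=R_0(\vec f,\vec g)+\sum_\xi t_{\vec g}^*\,Y\,t_{\vec f},\qquad Y=Z(I+\Lambda Z)^{-1},
\]
with $Y(0)=\operatorname{diag}(b/(1+b),0)$.
\item There is an absolute constant $c>0$ such that, for every bed and every model,
\[
\Err\ge c\,\frac{|Z_{12}-\overline{Z_{21}}|}{(1+|Z|)^2},\qquad Z=Z(2\pi).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The bounded Darcy mode is $e^{i\xi x+\lambda y}$ with $\lambda=(k_*|\xi|-ik_{xy}\xi)/k_{yy}$. Hence $v_\PM=-k_*|\xi|p_\PM$, and \eqref{eq:slip}--\eqref{eq:mass} become $(u,-v)^\top=Z(\tau,P)^\top$.

A force-free mode in the channel is $\curl(e^{i\xi x}g(y))$, where $g$ is a combination of $\sinh r-r\cosh r$ and $r\sinh r$ with $r=\xi(1-y)$. It has
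\[
u=g',\qquad-v=i\xi g,\qquad\tau=g''+\xi^2g,\qquad P=(g'''-3\xi^2g')/(i\xi).
\]
Inserting the two functions shows that $(\tau,P)^\top=-\Lambda(u,-v)^\top$ at $y=0$. For the forced flow, therefore, $(I+\Lambda Z)(\tau,P)^\top=t_{\vec f}$ and $(u,-v)^\top=Yt_{\vec f}$. For $\xi=0$, we have $v=0$ and $\vec v-\vec v^0$ is a Couette flow, which gives $Y(0)$. Green's formula for $\vec v-\vec v^0$ and the no-slip flow driven by $\vec g$ yields $R-R_0=\sum t_{\vec g}^*(u,-v)^\top$.

(ii) Let $\xi=2\pi$ and $t\in\mathbb C^2$. The stream function $\frac12t_1y^2(1-y)^2e^{i\xi x}$ and the pressure $t_2e^{i\xi x}$ define a force with $t_{\vec f}=t$ and $\|\vec f\|_{H^4}\le C|t|$. Choose $t_{\vec f}=(I+\Lambda Z)e_2$ and $t_{\vec g}=(I+\Lambda Z)e_1$. Since $R_0$ and $\Lambda$ are Hermitian,
\[
R(\vec f,\vec g)-\overline{R(\vec g,\vec f)}
=e_1^*\big[(I+Z^*\Lambda)Z-Z^*(I+\Lambda Z)\big]e_2=Z_{12}-\overline{Z_{21}} .
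\]
By~\eqref{eq:lorentz}, the left-hand side has modulus at most $2\Err\|\vec f\|_{H^4}\|\vec g\|_{H^4}$. \qed
\end{proof}

\begin{theorem}
\label{theo:BJ}
There are absolute constants $c,C>0$ with the following property. For every bed $S$, every slip length $0<b\le1$ and every permeability with $k_{\max}\le1$, the errors of the BJ, BJS and wall models are finite and
\[
\Err_\BJ\ge c\,k_{\min},\qquad
\max\{\Err_\BJS,\Err_\wall\}\le C\,\frac{k_{\max}}{k_{\min}}\,\Err_\BJ .
\]
\end{theorem}
\begin{proof}
For BJ and BJS, the matrix $Z$ is upper triangular with diagonal $(b,k_*|\xi|)$. For BJS we have $Z_{12}=0$, and for BJ we have $|Z_{12}|^2=m_1k_{xx}\xi^2\le k_{\max}^2\xi^2$. The first inequality follows from Lemma~\ref{lem:fourier}(ii),~\eqref{eq:defect} and $m_1\ge k_{\min}$.

For both models,
\[
d:=\det(I+\Lambda Z)=1+b\Lambda_{11}+Z_{12}\Lambda_{21}+k_*|\xi|(\Lambda_{22}+b\det\Lambda).
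\]
Since $\re(Z_{12}\Lambda_{21})=2m_1\xi^4/(\sinh^2\xi-\xi^2)\ge0$, we get $\re d\ge d_\wall:=1+b\Lambda_{11}\ge1$. Moreover, $|d-d_\wall|\le Ck_{\max}|\xi|^3$. The formula $Y=(Z+\det Z\operatorname{adj}\Lambda)/d$ now gives $|Y-Y_\wall|\le Ck_{\max}|\xi|^3$. By~\eqref{eq:trace}, the three errors are finite and differ by at most $Ck_{\max}$. Together with the first inequality, this proves the second. \qed
\end{proof}

The theorem concerns the worst case over forces. It does not contradict the experiments in~\cite{BJ}, where the velocity is independent of $x$ and the last term in~\eqref{eq:mass} vanishes.

\begin{remark}
If forces may also act in the bed, so that $\vec v_\PM=\K(\vec f-\nabla p_\PM)$, the obstruction is local. Consider any domain in two or three dimensions whose interface contains a piece of $\{y=0\}$. Let $\chi$ be a bump function on this piece, let $\theta(y)$ be a cut-off equal to one near $0$, and take $\curl$ in the $(x_1,y)$-plane. Put
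\[
\vec v_A=\mathbf 1_{y>0}\curl\big(\chi\theta\,(by+y^2/2)\big),\qquad \vec v_B=k_{\min}\curl(\chi\theta y),
\]
with $p_\FF=2\partial_yv$ and $p_\PM=0$ in each case. Both satisfy the Beavers--Joseph conditions exactly. Their forces are piecewise smooth and uniformly bounded for $b,k_{\max}\le1$. Green's formula gives $\int\vec f_A\cdot\vec v_B-\int\vec f_B\cdot\vec v_A=k_{\min}\int\chi^2$, whereas this difference is zero at the pore scale.
\end{remark}

\section{Periodic beds}
\label{sec:periodic}
A \emph{grain} is the closure of a bounded, simply connected Lipschitz domain. A \emph{periodic array} is a non-empty, locally finite union of disjoint grains in $\R^2$ with a horizontal and a vertical period. For $\vec U\in\R^2$, there is a periodic, divergence-free field $\vec W$ with mean $\vec U$ that vanishes on the grains and satisfies
\begin{equation}
\label{eq:cell}
-\Delta\vec W+\nabla r=\K^{-1}\vec U
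\end{equation}
in the fluid, with periodic $r$. This defines the symmetric positive definite permeability $\K$ of the array~\cite{Hornung}. Every isotropic $\K$ is obtained by dilating a square array of discs.

A \emph{periodic bed} is a locally finite union $S$ of disjoint grains in $\{z_2\le0\}$ that has a horizontal period $L$ and agrees with a periodic array below some depth. For $\eps\le1$ with $1/(\eps L)\in\mathbb N$, the set $\eps S$ is a bed in the sense of section~\ref{sec:model}.

\subsection{Interface coefficients}
On the cylinder $(\R/L\mathbb Z)\times\R$, consider the divergence-free fields that vanish on $S$ and have gradient in $L^2$. By the Lax--Milgram lemma, exactly one such field $\vec w$ satisfies
\begin{equation}
\label{eq:layer}
\int\nabla\vec w:\nabla\vphi=\int_{z_2=0}\varphi_1\qquad\text{for all such }\vphi .
\end{equation}
Let $q$ be its pressure. We call $h$ a \emph{layer function} if $e^{\delta|z_2|}h$ is square integrable on the cylinder, for a small fixed $\delta>0$ depending on $S$. The decay below is of the type proved in~\cite{JM96}.

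\begin{lemma}
\label{lem:layer}
We have $\vec w=\curl\psi$ with periodic $\psi$. After fixing additive constants, there are $N>0$ and $M,\gamma\in\R$ such that
\[
\tilde\psi=\psi-(M+Nz_2)\mathbf 1_{z_2>0},\qquad\tilde q=q-\gamma\mathbf 1_{z_2<0}
\]
are layer functions, as are the first and second derivatives of $\tilde\psi$ on either side of $z_2=0$. For $z_2>0$, the horizontal mean of $\tilde\psi$ vanishes, and $\|\nabla\vec w\|^2=LN$.

Dilating $S$ by $\lambda$ gives the coefficients $(\lambda N,\lambda^2M,\gamma)$. Lowering $S$ by $s>0$ replaces $N$ by $N+s$ and preserves $\gamma$ and $J:=M-N^2/2$.
\end{lemma}
\begin{proof}
Choose a smooth simple closed curve deep in the bed that winds round the cylinder and avoids the grains. Its translates by multiples of a large vertical period bound congruent rings $\mathcal R_0,\mathcal R_1,\dots$, each containing a grain. Poincar\'e's inequality in the rings shows that $\vec w\in L^2(z_2<0)$. So the net vertical flux is zero and $\psi$ is periodic.

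Let $e_j$ be the integral of $|\nabla\vec w|^2$ over $\bigcup_{i\ge j}\mathcal R_i$, and let $\psi_j$ be the mean of $\psi$ on $\mathcal R_j$. Let $\zeta_j$ pass from $0$ above to $1$ below within a grain-free collar of the upper boundary of $\mathcal R_j$. Testing~\eqref{eq:layer} with $\curl(\zeta_j(\psi-\psi_j))$ and using Poincar\'e's inequality twice gives $e_{j+1}\le C(e_j-e_{j+1})$. Hence $e_j\le\varrho^je_0$ with $\varrho<1$. The inequalities of Poincar\'e and Ne\v cas on consecutive pairs of rings show that $\psi$ and $q$ tend exponentially to constants $\psi_-$ and $q_-$.

For $z_2>0$, separation of variables shows that $\psi$ is an affine function of $z_2$ plus exponentially decaying modes, and that $q$ tends to a constant $q_+$. We normalise $\psi_-=q_+=0$. Testing with $\vec w$ gives $\|\nabla\vec w\|^2=LN$.

The dilation rule follows by scaling. For the lowered bed, $\psi(z_1,z_2+s)+\frac12(z_2+s)_+^2-\frac12(z_2)_+^2$ solves~\eqref{eq:layer} with the translated pressure. Its coefficients are $(N+s,\,M+Ns+s^2/2,\,\gamma)$. \qed
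\end{proof}

We record a consequence of the proof. Suppose that a horizontal strip below $z_2=0$ contains no solid. Let $a$ lie on its midline, and let $\mathcal B$ be the strip together with everything below it. Then
\begin{equation}
\label{eq:tail}
|\psi_--\psi(a)|+|q_--q(a)|\le C\|\nabla\vec w\|_{L^2(\mathcal B)},
\end{equation}
where $C$ depends only on the geometry in $\mathcal B$. The same holds for the difference of the solutions for two beds that agree in $\mathcal B$.

\subsection{Error estimate}
\begin{theorem}
\label{theo:periodic}
Let $S\subset\{z_2<0\}$ be a periodic bed with permeability $\K$ and coefficients $(N,M,\gamma)$. On the bed $\eps S$, the symmetric model with permeability $\eps^2\K$ and
\[
b=\eps N,\qquad m_1=m_2=\eps^2M,\qquad\gamma_1=\gamma_2=\gamma
\]
has error $\Err\le C\eps^3$, with $C$ depending on $S$. If $(N,M,\gamma)$ is replaced in the model by any other fixed triple, then $\Err\ge c\eps^2$ for small $\eps$.
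\end{theorem}
\begin{proof}
Both responses are real and symmetric, so it suffices to take $\vec g=\vec f$ real with $\|\vec f\|_{H^4}\le1$. In this proof, $\tau,P\in C^3(\T)$ are the tractions of $\vec v^0$. Let $p^0$ be the bounded solution of $\nabla\cdot\K\nabla p^0=0$ in $\Omega_\PM$ with $p^0=P+\gamma\tau$ on $\Sigma$. Let $\vec v^1=\curl\Psi^1$ be the force-free channel flow with $\vec v^1=(N\tau,0)$ and $\Psi^1=0$ on $\Sigma$. We show that both responses equal
\begin{equation}
\label{eq:expansion}
R_0+\eps N\!\int_\Sigma\tau^2
+\eps^2\Big(\int_{\Omega_\PM}\!\K\nabla p^0\cdot\nabla p^0-2M\!\int_\Sigma\tau\,\partial_xp^0-\|\nabla\vec v^1\|^2\Big)+O(\eps^3).
\end{equation}

\emph{Step 1: the model.} The matrix $Z$ is Hermitian and positive definite. So $Y=(Z^{-1}+\Lambda)^{-1}$ satisfies $|Y|\le|Z|\le C\eps\xi^2$ and $Y=Z-Z\Lambda Z+Z\Lambda Y\Lambda Z$. With hats denoting Fourier coefficients on $\Sigma$, we get for $t=t_{\vec f}$
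\[
t^*Yt=\eps N|\hat\tau|^2+\eps^2\Big(k_*|\xi||\hat p^0|^2-2M\re(\overline{\hat\tau}\,i\xi\hat p^0)-N^2\Lambda_{11}|\hat\tau|^2\Big)+O(\eps^3\xi^8|t|^2).
\]
The mode $\xi=0$ obeys the same expansion with $\Lambda_{11}=1$ and remainder $O(\eps^3)$. The sum $N^2\sum\Lambda_{11}|\hat\tau|^2$ is the dissipation of $\vec v^1$. It equals $\|\nabla\vec v^1\|^2$ because $\vec v^1$ is tangential on the flat boundary. Summation with~\eqref{eq:trace} gives~\eqref{eq:expansion}.

The leading terms of $Y_{11}$ and $Y_{12}$ are $\eps N$ and $\eps^2(\gamma k_*|\xi|-iM\xi)$. They determine the triple. Using the forces from the proof of Lemma~\ref{lem:fourier}(ii), the second assertion thus follows from the first.

\emph{Step 2: trial fields.} Let $\vec W^j=\curl X_j$ solve~\eqref{eq:cell} with $\vec U=\curl z_j$, $j=1,2$. Then $X=(X_1,X_2)$ is constant on each grain of the array and $X-z$ is periodic. We need a map $\Theta\in H^2_{\rm loc}$ that is constant on each grain of $S$, equals $X$ deep in the bed and equals $z$ near and above $z_2=0$, with $\Theta-z$ bounded and $L$-periodic. To obtain it, take $z+\sum_n\chi_n(z)(a_n-z)$, where $a_n$ is a point of the $n$th grain and the $\chi_n$ are disjointly supported cut-offs equal to one on the grains. Then switch to $X$ across a grain-free collar.

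Write $-\K\nabla p^0=\curl\Phi$, where $\Phi$ decays exponentially as $y\to-\infty$. Extend $\Phi$ to a $C^2$ function that vanishes near $y=1$. Let $\theta(y)$ equal one near $0$ and zero near $1$. From now on, functions of $z$ are evaluated at $z=(x,y)/\eps$. Define $\vec V_j=\curl\Psi_j$ by
\[
\Psi_1=\begin{cases}\eps\Psi^1+\eps^2\theta\,\tau(x)\,(\psi-Nz_2),&y>0,\\ \eps^2\,\tau(\eps\Theta_1)\,\psi,&y<0,\end{cases}
\qquad\Psi_2=\eps^2\,\Phi(\eps\Theta).
\]
The values and normal derivatives of $\Psi_1$ match on $\Sigma$, and both functions are constant on each grain. So $\vec V_1$ and $\vec V_2$ are admissible.

Let $\zeta(z_2)$ be a cut-off that equals one at large depth and is supported where $S$ agrees with the array and $\Theta=X$. We use the chain rule and $\eps\Theta=(x,y)+\eps(\Theta-z)$. Products are controlled by $H^2\subset W^{1,4}\cap L^\infty$ on each ring. This gives
\begin{align}
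\nabla\vec V_1&=\tau\nabla_z\vec w+\eps\tau'B+\eps\mathbf 1_{y>0}\nabla\vec v^1+O\big(\eps^2(\mathbf 1_{y>0}+h)\big),\label{eq:V1}\\
\nabla\vec V_2&=\eps\zeta\sum_j\partial_j\Phi\,\nabla_z\vec W^j+O(\eps h)+O_{L^2}(\eps^2),\label{eq:V2}
\end{align}
with layer functions $B$ and $h\ge0$ that depend only on $S$.

\emph{Step 3: residuals.} For admissible $\vphi$, put $\omega=e^{-\delta|y|/\eps}$ and $\|\vphi\|_\eps=\|\omega\nabla\vphi\|+\eps^{1/2}\|\nabla\vphi\|$. The cellwise Poincar\'e and trace inequalities below $\Sigma$, and Hardy's inequality in $y$ above it, give
\[
\|\vphi\|_{L^2(\Omega_\PM)}\le C\eps\|\nabla\vphi\|,\qquad
\|\omega\vphi\|+\eps^{1/2}\|\vphi\|_{L^2(\Sigma)}\le C\eps\|\omega\nabla\vphi\|.
\]
Every layer function satisfies $\|h/\omega\|\le C\eps^{1/2}$. Hence
\begin{equation}
\label{eq:weighted}
\int|h|\,\big(|\vphi|+\eps|\nabla\vphi|\big)+\eps\|\vphi\|_{L^2(\Sigma)}+\eps\|\vphi\|_{L^2(\Omega_\PM)}\le C\eps^{3/2}\|\vphi\|_\eps .
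\end{equation}
Define
\[
F_1(\vphi)=\int_\Sigma\tau(\varphi_1+\gamma\varphi_2),\qquad
F_2(\vphi)=-\int_\Sigma p^0\varphi_2=-\int_{\Omega_\PM}\nabla p^0\cdot\vphi .
\]
We claim that
\begin{equation}
\label{eq:residual}
\int\nabla\vec V_j:\nabla\vphi=F_j(\vphi)+O\big(\eps^{3/2}\|\vphi\|_\eps\big),\qquad j=1,2 .
\end{equation}
Testing the equations for $(\vec w,q)$ with $\tau\vphi$ yields
\[
\int\nabla_z\vec w:\nabla(\tau\vphi)-\int\tilde q\,\tau'\varphi_1=F_1(\vphi).
\]
The terms containing $\tau'$, here and in~\eqref{eq:V1}, are bounded by~\eqref{eq:weighted}. So is $\eps\int\nabla\vec v^1:\nabla\vphi$, which Green's formula turns into an integral over $\Sigma$. The remainder in~\eqref{eq:V1} contributes $O(\eps^2\|\nabla\vphi\|)$. This proves the claim for $j=1$.

Next, test~\eqref{eq:cell} for $\vec W^j$ with $\zeta\,\partial_j\Phi\,\vphi$ and sum over $j$. The right-hand side is $-\int\zeta\nabla p^0\cdot\vphi$. The terms in which a derivative falls on $\zeta$ or $\partial_j\Phi$ are bounded by~\eqref{eq:weighted}, as is the error of replacing $\zeta$ by $\mathbf 1_{y<0}$ on the right. With~\eqref{eq:V2}, the claim for $\vec V_2$ follows.

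\emph{Step 4: the energy.} Extend $\vec v^0$ by zero and put $\vec V=\vec v^0+\vec V_1+\vec V_2$. Green's formula gives $\int\vec f\cdot\vphi-\int\nabla\vec v^0:\nabla\vphi=(F_1+F_2)(\vphi)$. So~\eqref{eq:residual} implies $\|\nabla(\vec v^{\eps S}_{\vec f}-\vec V)\|\le C\eps^{3/2}$, and
\begin{align*}
R_{\eps S}&=2\int\vec f\cdot\vec V-\|\nabla\vec V\|^2+\|\nabla(\vec v^{\eps S}_{\vec f}-\vec V)\|^2\\
&=R_0+2(F_1+F_2)(\vec V_1+\vec V_2)-\|\nabla(\vec V_1+\vec V_2)\|^2+O(\eps^3)\\
&=R_0+2F_1(\vec V_1)-\|\nabla\vec V_1\|^2+2F_2(\vec V_1)+F_2(\vec V_2)+O(\eps^3).
\end{align*}
The last line uses~\eqref{eq:residual} with $\vphi=\vec V_2$ and $\|\vec V_2\|_\eps\le C\eps^{3/2}$.

For $A\in C^2(\T)$ and integrable $L$-periodic $g$, two integrations by parts give $\int_\T A\,g(x/\eps)=\text{mean}(g)\int_\T A+O(\eps^2)$. On $\Sigma$, we have $\Psi_1=\eps^2\tau\psi$, $\partial_y\Psi_1=\eps\tau w_1$ and $\Psi_2=\eps^2\Phi$. Since $\int\tau\tau'=0$,
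\begin{gather*}
F_1(\vec V_1)=\eps N\int_\Sigma\tau^2+O(\eps^3),\qquad
F_2(\vec V_1)=-\eps^2M\int_\Sigma\tau\,\partial_xp^0+O(\eps^3),\\
F_2(\vec V_2)=\eps^2\int_{\Omega_\PM}\K\nabla p^0\cdot\nabla p^0 .
\end{gather*}
Finally, square~\eqref{eq:V1}. The first and third terms give $\eps N\int\tau^2+\eps^2\|\nabla\vec v^1\|^2+O(\eps^3)$. The product of the first two terms is $O(\eps^3)$ because $\int\tau\tau'=0$. In the product of the first and third terms, we may replace $\nabla\vec v^1(x,y)$ by $\nabla\vec v^1(x,0)$ at cost $O(\eps^3)$. What remains is $O(\eps^3)$, since $\nabla_z\vec w$ has horizontal mean zero for $z_2>0$. All other products are $O(\eps^3)$ by size. This proves~\eqref{eq:expansion} for $R_{\eps S}$. \qed
\end{proof}

\section{Realisation of the interface coefficients}
\label{sec:realise}
We now construct beds with prescribed coefficients. The surface of the bed will be a plate with two small openings per period. They act as Pitot tubes and turn the shear into a large positive and a large negative pressure. These pressures drive a flow along a buried channel. The width of one part of the channel controls $M$, and the position of a shaft leading to the array controls $\gamma$. In this section, the cell coordinates are written $(x,y)$, and $z=x+iy$.

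\subsection{Pressure probes}
Let $U$ be a Lipschitz domain that contains $\{y>0\}$, is bounded from below and meets $\{y=0\}$ in a bounded set. Assume that all components of its complement are unbounded. Let $X(U)$ consist of the functions in $H^2_{\rm loc}(\R^2)$ that vanish outside $U$ and have $D^2\psi\in L^2$. They vanish on a half-plane, so Poincar\'e's inequality on large annuli shows that those of compact support are dense. Hence $C_c^\infty(U)$ is dense as well. Define $\psi\in X(U)$ by
\begin{equation}
\label{eq:single}
\int D^2\psi:D^2\chi=\int_{y=0}\partial_y\chi\qquad\text{for all }\chi\in X(U),
\end{equation}
and let $q$ be the pressure of $\vec w=\curl\psi$. The function $\Psi=\psi+y_+^2/2$ is biharmonic in $U$ and vanishes with its gradient on $\partial U$. The Stokes equations say that $q+i\Delta\Psi$ is holomorphic.

Let $\vphi$ be the unit tangent line measure of a curve in $U$ from $a$ to $a'$, convolved with a small radial bump of mass one. Since $q$ is harmonic,
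\begin{equation}
\label{eq:gauge}
q(a)-q(a')=\int\nabla\vec w:\nabla\vphi-\int_{y=0}\varphi_1 .
\end{equation}

We call $U$ a \emph{probe} if it consists of $\{y>0\}$, the strip $\{-2<y<-1\}$ and a passage in $\{|x|<1\}$ that cuts the plate $\{-1\le y\le0\}$ into two simply connected pieces. Its \emph{reading} is $\Pi=q(0,-3/2)-q(0,2)$. The mirror image of a probe has stream function $\psi(-x,y)$ and pressure $-q(-x,y)$, so its reading is $-\Pi$.

\begin{lemma}
\label{lem:probe}
There are probes with arbitrarily large reading.
\end{lemma}
\begin{proof}
Fix $\Pi_0>0$.

\emph{Step 1: a slot in a thin plate.} On $U_\infty=\mathbb C\setminus\{x\in\R:|x|\ge1\}$, consider the classical slot flow (cf.~\cite{Philip})
\[
\Psi_\infty=\tfrac14\,y\,\big(y+\re\sqrt{1-z^2}\big),\qquad
G_\infty:=q_\infty+i\Delta\Psi_\infty=\frac i2+\frac{z}{2\sqrt{1-z^2}} .
\]
With $z=\sin\vartheta$, $|\re\vartheta|<\pi/2$, we have $G_\infty=(i+\tan\vartheta)/2$. So $G_\infty$ takes the value $\Pi_0$.

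The function $\psi_\infty=\Psi_\infty-y_+^2/2$ vanishes with its gradient on the two rays. Its derivatives of order $n\le2$ are $O(|z\mp1|^{3/2-n})$ at the tips and $O(|z|^{-n})$ at infinity. Cutting off at these three places shows that $\psi_\infty$ is a limit of functions in $C_c^\infty(U_\infty)$ in the norm $\|D^2\cdot\|$.

\emph{Step 2: a stagnation point with high pressure.} Thicken the two plates downwards, round their tips, and close the region below them by a large arc. This gives domains $U_j\subset U_\infty$ that eventually contain every compact subset of $U_\infty$. Each consists of $\{y>0\}$ and a bounded cavity, is bounded by one smooth curve, and is symmetric in $x$. The solution $\psi_j$ of~\eqref{eq:single} is the orthogonal projection of $\psi_\infty$ onto $X(U_j)$. Hence $D^2\psi_j\to D^2\psi_\infty$ in $L^2$.

Normalise $q_j$ to be odd in $x$. Then $G_j=q_j+i\Delta\Psi_j\to G_\infty$ locally uniformly. By Hurwitz's theorem, $G_j$ takes the value $\Pi_0$ for some $j$, which we fix.

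The function $G_j$ is smooth up to $\partial U_j$. Local estimates and $D^2\psi_j\in L^2$ give $\Delta\Psi_j\to1$ at infinity. So the zero set of $\Delta\Psi_j$ in $\overline{U_j}$ is compact, and $q_j$ attains on it a maximum $q_*\ge\Pi_0$ at a point $z_*$. The non-constant map $G_j$ is open, so $z_*\in\partial U_j$. On the boundary, $\nabla\Psi_j=0$ implies $D^2\Psi_j=\Delta\Psi_j\,\vec n\otimes\vec n$. Therefore $D^2\Psi_j(z_*)=0$.

Dilations do not change pressures. We shrink $U_j$ to a domain $U_0$ whose cavity and whose point $z_*$ lie in $\{|z|<1/2\}$. Its solution $(\vec w_0,q_0)$ has $q_0(0,2)=0$ and $q_0(z_*)=q_*$.

\emph{Step 3: a thin tube.} Choose a smooth simple curve in $\{|x|<1\}$ from $(0,2)$ to $(0,-3/2)$ that crosses $\partial U_0$ only at $z_*$ and crosses $y=-1$ once, both at right angles. Let $U_\eta$ be the union of $U_0$, the strip $\{-2<y<-1\}$ and the $\eta$-neighbourhood of the curve. For small $\eta$, this is a probe. Let $\vec w_\eta$ be its flow and $\sigma=U_\eta\cap\partial U_0$ the opening of the tube.

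For compactly supported $\vphi\in H^1_0(U_\eta)^2$, Green's formula on $U_0$ gives
\begin{align}
\int\nabla\vec w_0:\nabla\vphi-\int_{y=0}\varphi_1-\int_{U_0}q_0\nabla\cdot\vphi
&=\int_\sigma(\partial_{\vec n}\curl\Psi_0-q_0\vec n)\cdot\vphi\nonumber\\
&=-q_*\int_\sigma\vphi\cdot\vec n+O(\eta^2)\|\nabla\vphi\| .\label{eq:tap}
\end{align}
Here we used that $D^2\Psi_0$ and $q_0-q_*$ are $O(\eta)$ on $\sigma$. We also used the scaled trace inequality $\int_\sigma|\vphi|\le C\eta\|\nabla\vphi\|$, which holds because $\vphi$ vanishes on the wall next to $\sigma$.

If $\vphi=\curl\chi$ with $\chi\in X(U_\eta)$, the flux through $\sigma$ is zero. Subtracting~\eqref{eq:single} from~\eqref{eq:tap}, we obtain $\|\nabla(\vec w_\eta-\vec w_0)\|\le C\eta^2$.

Now take $\vphi$ as in~\eqref{eq:gauge}, for our curve and a bump of radius $\eta/2$. It has flux one through $\sigma$. Its gradient is $O(\eta^{-2})$ on a set of area $O(\eta)$, so $\|\nabla\vphi\|\le C\eta^{-3/2}$. By~\eqref{eq:gauge} and~\eqref{eq:tap}, the reading of $U_\eta$ is $q_*+O(\eta^{1/2})$. This exceeds $\Pi_0-1$ for small $\eta$. \qed
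\end{proof}

\subsection{Construction of the bed}
\begin{theorem}
\label{theo:realise}
Let $S_\infty$ be any periodic array, and let $N_*>0$ and $M_*,\gamma_*\in\R$. Then there is a periodic bed in $\{y<0\}$ with coefficients $(N_*,M_*,\gamma_*)$. It consists of the lower part of a vertical translate of $S_\infty$ and of three further grains per period. Its period is a multiple of that of $S_\infty$.
\end{theorem}
\begin{proof}
\emph{Step 1: geometry.} Take a probe with reading $\Pi$, large numbers $L$ and $H$, and parameters $W\in[\frac12,2]$ and $t\in[\frac18,\frac38]$. From top to bottom, one period of length $L$ contains:
\begin{enumerate}[(a)]
\item the plate $-1\le y\le0$, with the passage of the probe at $x=0$ and its mirror image at $x=L/2$;
\item a channel directly below the plate, of width $W$ for $5L/8\le x\le7L/8$ and of width one elsewhere, with two smooth monotone transitions of unit length;
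\item a slab from the floor of the channel down to $y=-H$, cut by the vertical shaft $|x-tL|<1/2$;
\item the fluid gap $-H-1<y<-H$;
\item the grains of $\lambda^{-1}S_\infty$ that lie in $\{y<0\}$, lowered by $H+1$.
\end{enumerate}
Here $\lambda L$ must be a multiple of the horizontal period of $S_\infty$. The plate contributes two grains and the slab one. We will choose $\Pi$ first, then $L$ and $\lambda$, and finally $H$. In Steps 2--4, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the probe.

\emph{Step 2: a priori bounds.} The right-hand side of~\eqref{eq:layer} involves only two intervals of length two, next to which the fields vanish. Hence
\begin{equation}
\label{eq:apriori}
\|\nabla\vec w\|^2=LN=O(1).
\end{equation}
We keep $q_+=0$, but now normalise $\psi=0$ on the slab. Then $M$ is the mean of $\psi(\cdot,0)$ minus $\psi_-$. Let $Q_1$ and $Q_2$ be the values of $\psi$ on the pieces of the plate over $(0,L/2)$ and $(L/2,L)$. They are the fluxes through the two halves of the channel, and the flux through the shaft is zero. Poincar\'e's inequality on the cross-sections and~\eqref{eq:apriori} give $Q_i=O(L^{-1/2})$. Moreover,
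\begin{equation}
\label{eq:LM}
LM=\tfrac12L(Q_1+Q_2)-L\psi_-+O(1).
\end{equation}

For $y>0$, the function $q+i\Delta\psi$ is holomorphic, periodic and decaying. Its square has horizontal mean zero, so $\|q\|=\|\Delta\psi\|=O(1)$ on $\{y>0\}$. By the mean value property, $q(x,2)=O(1)$.

\emph{Step 3: the probes.} As $L\to\infty$, uniformly in $W,t,H,\lambda$,
\[
q(0,-\tfrac32)-q(0,2)\to\Pi .
\]
Indeed, take any sequence with $L\to\infty$. Restrict $\psi$ to $|x|<L/16$, $y>-2$, and extend it by zero downwards. By~\eqref{eq:apriori}, a subsequence converges weakly in $H^2_{\rm loc}$. Since $Q_i\to0$, the limit belongs to $X(U)$ for the probe $U$. It satisfies~\eqref{eq:single} for compactly supported $\chi$, so it is the solution of~\eqref{eq:single}. Formula~\eqref{eq:gauge} also holds for the bed and passes to the limit. The mirror image is treated in the same way. Thus, for large $L$,
\begin{equation}
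\label{eq:sources}
q(0,-\tfrac32)=\Pi+O(1),\qquad q(\tfrac L2,-\tfrac32)=-\Pi+O(1).
\end{equation}

\emph{Step 4: the channel and the shaft.} Consider a straight piece of channel with width $d\in[\frac12,2]$, length $l$ and flux $Q$. Test the Stokes equations with the Poiseuille profile of unit flux, cut off over unit length at both ends. By~\eqref{eq:apriori} and Ne\v cas' inequality at the ends, the pressure drop along the piece is $12lQ/d^3+O(1)$. By interior estimates, the pressure changes by $O(1)$ across each junction and each transition. With~\eqref{eq:sources}, we get
\[
6LQ_1=2\Pi+O(1),\qquad3(1+W^{-3})LQ_2=-2\Pi+O(1).
\]
The pressure at the top of the shaft is therefore $\Pi-12tLQ_1+O(1)=(1-4t)\Pi+O(1)$. The shaft carries no flux, so the same holds at the point $a=(tL,-H-\frac12)$ of the gap.

By~\eqref{eq:apriori}, the integral of $|\nabla\vec w|^2$ over some unit square of the shaft is $O(1/H)$. Test~\eqref{eq:layer} with $\curl(\zeta\psi)$, where $\zeta(y)$ is zero above this square and one below it. This is allowed because $\psi=0$ on the slab. It gives $\|\nabla\vec w\|^2_{L^2(y<-H)}=O(1/H)$. For fixed $L$ and $\lambda$, Poincar\'e's inequality in the gap and~\eqref{eq:tail} then show that $L\psi_-$ and $\gamma-q(a)$ tend to zero as $H\to\infty$, uniformly in $W$ and $t$. Using~\eqref{eq:LM} and $LN^2=O(1)$, we obtain for large $H$
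\begin{equation}
\label{eq:control}
LJ=\frac\Pi6\,\frac{1-W^3}{1+W^3}+O(1),\qquad\gamma=(1-4t)\,\Pi+O(1).
\end{equation}

\emph{Step 5: continuity.} For fixed $\Pi,L,\lambda,H$, the beds are images of one bed under smooth diffeomorphisms that depend smoothly on $(W,t)$ and are the identity outside $-H-1<y<-1$. They move the floor of the channel vertically and the shaft horizontally. Composing stream functions with them turns~\eqref{eq:layer} into a coercive problem on a fixed space, with a form that depends continuously on $(W,t)$. So $\nabla\vec w$ depends continuously on $(W,t)$ in $L^2$. By~\eqref{eq:gauge} and by~\eqref{eq:tail} for differences, $N$, $M$ and $\gamma$ are continuous.

\emph{Step 6: choice of the parameters.} Put $J_*=M_*-N_*^2/2$. Choose $\Pi$ by Lemma~\ref{lem:probe} so large that~\eqref{eq:control} forces
\[
LJ>1\ \text{ for }W=\tfrac12,\qquad LJ<-1\ \text{ for }W=2,
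\]
\[
\gamma>\gamma_*\ \text{ for }t=\tfrac18,\qquad\gamma<\gamma_*\ \text{ for }t=\tfrac38 .
\]
Let $\lambda$ be the smallest allowed value with $\lambda^2\ge L(1+|J_*|)$. Then $|LJ_*/\lambda^2|<1$ and $\lambda/L\to0$ as $L\to\infty$. Take $L$ so large that~\eqref{eq:sources} holds and, by~\eqref{eq:apriori}, $\lambda N<N_*$. Then take $H$ so large that~\eqref{eq:control} holds.

The Poincar\'e--Miranda theorem~\cite{Kulpa} states that a continuous map from a rectangle to $\R^2$ has a zero if its $i$th component has opposite signs on the two sides normal to the $i$th axis. It provides $(W,t)$ with $\lambda^2J=J_*$ and $\gamma=\gamma_*$. Dilate this bed by $\lambda$ and lower it by $N_*-\lambda N>0$. By Lemma~\ref{lem:layer}, its coefficients are now $(N_*,M_*,\gamma_*)$. \qed
\end{proof}

\subsection{Classification}
\begin{theorem}
\label{theo:class}
Let $\K$ be the permeability of a periodic array, $N>0$ and $M_1,M_2,\gamma_1,\gamma_2\in\R$. For the model~\eqref{eq:slip}--\eqref{eq:mass} with permeability $\eps^2\K$, $b=\eps N$ and $m_i=\eps^2M_i$, the following are equivalent:
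\begin{enumerate}[(i)]
\item along some sequence $\eps\to0$, there are beds $S_\eps$, periodic or not, on which $\Err=o(\eps^2)$;
\item $M_1=M_2$ and $\gamma_1=\gamma_2$;
\item there is a periodic bed $S$ with permeability $\K$ such that $\Err=O(\eps^3)$ on $\eps S$.
\end{enumerate}
\end{theorem}
\begin{proof}
At $\xi=2\pi$, formula~\eqref{eq:defect} reads
\[
Z_{12}-\overline{Z_{21}}=2\pi\eps^2\big((\gamma_1-\gamma_2)\sqrt{\det\K}-i(M_1-M_2)\big)+O(\eps^3).
\]
So (i) implies (ii) by Lemma~\ref{lem:fourier}(ii). Theorems~\ref{theo:realise} and~\ref{theo:periodic} show that (ii) implies (iii), and (iii) clearly implies (i). \qed
\end{proof}

\begin{corollary}
For every periodic array with permeability $\K$ and every $\alpha>0$, there is a periodic bed $S$ over this array with the following property. On $\eps S$, with permeability $\eps^2\K$ and small $\eps$, Saffman's model with slip coefficient $\alpha$ has $\Err_\BJS\le C\eps^3$. The Beavers--Joseph model has $\Err_\BJ\ge c\eps^2$ for every slip length $b\le1$.
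\end{corollary}
\begin{proof}
Realise the triple $(\sqrt{k_{xx}}/\alpha,0,0)$ and apply Theorems~\ref{theo:periodic} and~\ref{theo:BJ}. \qed
\end{proof}

These beds are special. On a periodic bed with $(M,\gamma)\ne(0,0)$, Theorems~\ref{theo:BJ} and~\ref{theo:periodic} show that both classical models have errors of at least order $\eps^2$, for every fixed $\alpha$.

\section{Discrete systems}
\label{sec:discrete}
Let $\K$ be diagonal, $\gamma_1=\gamma_2=0$ and $\ell_i=m_i/b$. In the weak formulation, the coupling terms of the momentum equation and of the Darcy equation are
\[
-\int_\Sigma p_\PM\,(\varphi_2+\ell_1\partial_x\varphi_1)\qquad\text{and}\qquad-\int_\Sigma r\,(v+\ell_2\partial_xu),
\]
with test functions $\vphi$ and $r$. On the staggered grid of~\cite{SR}, let $E_0$ assign to each interface pressure node the difference $u_w-u_e$ of the adjacent tangential velocities. With the blocks $A,B,C,D$ of Saffman's matrix in~\cite{SR}, the system matrix and the constraint preconditioner of~\cite{SR} are
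\[
\mathcal A=\begin{pmatrix}A&B^\top&(C+\ell_1E_0)^\top\\ B&0&0\\ C+\ell_2E_0&0&-D\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}G&B^\top&0\\ B&0&0\\ 0&0&-D\end{pmatrix}.
\]
For isotropic permeability $k$, the Beavers--Joseph matrix has $(\ell_1,\ell_2)=(\alpha\sqrt k,0)$. By Theorem~\ref{theo:class}, the realisable models are exactly those with $\ell_1=\ell_2$. The missing block $\ell_1E_0$ is the discrete divergence of the surface flux, and adding it costs two entries per interface row. A standard energy argument then applies without any smallness assumption.

\begin{proposition}
Let $A,D,G$ be symmetric positive definite and let $B$ have full row rank. Suppose that $\eta_-G\preceq A\preceq\eta_+G$ with $0<\eta_-\le1\le\eta_+$. If $\ell_1=\ell_2$, every eigenvalue of $\mathcal A\mathcal P^{-1}$ has real part in $[\eta_-,\eta_+]$. In particular, $\mathcal A$ is invertible.
\end{proposition}
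\begin{proof}
Let $\mathcal A(x;y;z)=\lambda\mathcal P(x;y;z)$ for a non-zero vector and $\lambda\ne1$. The second row gives $Bx=0$. The first row and the rank condition give $(x;z)\ne0$. Multiply the first row by $x^*$ and the third by $-z^*$, add, and take real parts. The coupling terms drop out, and
\[
\re\lambda=\frac{x^*Ax+z^*Dz}{x^*Gx+z^*Dz}\in[\eta_-,\eta_+].
\]
\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}
We compared Stokes--Darcy models with pore-scale flow for a two-dimensional periodic channel above a half-infinite bed. In the worst case over smooth forces, and for bounded anisotropy, the term that distinguishes the Beavers--Joseph condition from Saffman's never improves the order of accuracy. A tangential pressure gradient in the slip condition has to be accompanied by a surface flux in the mass balance.

Within the family~\eqref{eq:slip}--\eqref{eq:mass}, symmetry is the only restriction at the order of the Darcy velocity. Every symmetric model is realised over every periodic array. Hence there is no universal relation between the interface coefficients and the interior of the bed, and no universal sign for the interfacial permeability.

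The constructed beds have long periods and thin passages, and the constants in the upper error bounds depend on them. The range of the coefficients for restricted grain shapes, such as equal discs, remains open. So does the classification in three dimensions and for curved interfaces.

\end{document}
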